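# Unrolling the Queue: A Short Proof of NetShaper's Sensitivity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

NetShaper hides the shape of network traffic by sending, at fixed intervals, a buffer whose size is a noisy measurement of a queue. Its main theorem is a sensitivity bound: if two streams are within $\Delta_W$ in every window and receive the same noise, their queues stay within $\Delta_W$ forever. We prove this bound at full strength by writing the queue length as a minimum of sums over one window. The proof takes a few lines, has no case analysis, and avoids an invalid step in the original. We also revisit the differential privacy guarantee that was deduced from the bound. For a first-in-first-out queue, that guarantee is false in general. We prove it with the claimed constants after a one-line change to the measurement, and with an explicit loss for the unchanged mechanism.

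## 1 Introduction

Encrypted traffic still exposes the sizes and times of its packets, and these often identify the content. Sending at a constant rate removes the leak but wastes bandwidth. NetShaper, due to Sabzi et al. [9], takes a middle course based on differential privacy (DP). It queues application bytes, periodically adds Gaussian noise to the queue length, and sends that many bytes, padding if necessary.

The difficulty in analyzing this mechanism is that a queue has memory. Neighboring streams are close only within each window of length $W$, so their total difference is unbounded. The main theorem of [9] (Proposition 1 there, made precise by Lemma 1 of its Appendix C) says that their queues nevertheless stay close. Its Proposition 2 then applies DP composition to obtain a guarantee for whole streams.

The only proof of the theorem that we know is the original one, which tracks the difference between two queues through every enqueue and dequeue. We ask two questions. Can the bound be read directly off a single queue? And does it imply the guarantee for streams? The first answer is yes. The second is no, but the same method yields the bound that composition needs.

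**Contributions.** (i) We give a short, self-contained proof of the sensitivity bound (§3.1). (ii) We prove the stream guarantee with its claimed constants for a last-in-first-out (LIFO) queue, and for a first-in-first-out (FIFO) queue with a modified measurement (§3.2). (iii) We disprove that guarantee for the unmodified FIFO queue and prove a weaker one (§3.2, §A, §B). The proof of (i) does not depend on (ii) or (iii).

## 2 Background and Overview

### 2.1 The Original Argument

The proof in [9] first compares the signs, and then the sizes, of two differences: that of the queue lengths and that of the amounts dequeued. A case analysis on the noise shows that dequeuing does not widen the gap between the queues. Telescoping then bounds the gap by the sum of all input differences since time zero. Finally, the terms older than $W$ are set to zero because old bytes have left the queue.

The last step is invalid. Those terms depend only on the inputs and need not vanish for neighbors. The recursion in that proof also has no term for expired bytes.

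### 2.2 Key Ideas

**A query is a truncation.** A queue of length $L$ that is asked to send $L+z$ bytes keeps $\min\{L,z^-\}$ of them. Here and below, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The threshold $z^-$ does not depend on the stream.

**Expiry is also a truncation.** A FIFO queue holds the most recent bytes of its stream. Expiry therefore caps its length at the volume of the last window. This cap makes all older truncations redundant.

### 2.3 Threat Model

We study the mathematical mechanism of [9, §3]. The adversary may see every noisy measurement. The query times and their number $N=\lceil\tau/T\rceil$ are public, where $\tau$ bounds the stream duration and $T$ is the shaping interval. As in that section, byte counts are real numbers, and the prototype's cutoff on buffer sizes is not modeled.

### 2.4 A Primer on Composition

A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P(E)\le e^{\varepsilon}P'(E)+\delta$ for every event $E$. For noise variance $\sigma^2$, $B>0$ and $0<\delta<1$, put

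$$\varepsilon_N(B,\delta)=\rho+2\sqrt{\rho\ln(1/\delta)},\qquad \rho=\frac{NB^2}{2\sigma^2}.$$

The following standard fact [3, 7] is used only for the stream guarantees.

**Lemma 1.** *Let $P,P'$ be laws on $\mathbb R^N$ under which $y_k$, given $y_{<k}=(y_1,\dots,y_{k-1})$, is Gaussian with variance $\sigma^2$ and mean $\mu_k(y_{<k})$ and $\mu'_k(y_{<k})$, respectively. Suppose $|\mu_k-\mu'_k|\le B$ pointwise. Then the Rényi divergence of every order $\alpha>1$ is at most $\alpha\rho$, and $P(E)\le e^{\varepsilon_N(B,\delta)}P'(E)+\delta$ for every event $E$.*

*Proof.* If $\varphi$ is the $\mathcal N(0,\sigma^2)$ density, completing the square gives

$$\int\varphi(y-\mu)^\alpha\varphi(y-\mu')^{1-\alpha}\,dy=e^{\alpha(\alpha-1)(\mu-\mu')^2/(2\sigma^2)}.$$

Integrating out $y_N,\dots,y_1$ in turn gives $\mathbb E_P[(dP/dP')^{\alpha-1}]\le e^{\alpha(\alpha-1)\rho}$, which is the Rényi bound. At $\alpha=1+\sqrt{\ln(1/\delta)/\rho}$, Markov's inequality gives $P[dP/dP'>e^{\varepsilon_N(B,\delta)}]\le\delta$. Splitting $E$ along this event gives the last claim. ∎

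## 3 Differentially Private Shaping

Let $W=wT$ for an integer $w\ge1$. A stream $S$ enqueues $a_k\ge0$ bytes during $[(k-1)T,kT)$, and we write

$$a(j,k]=a_{j+1}+\dots+a_k.$$

The queue starts empty, and all quantities with index at most $0$ are zero. At each time $kT$, the shaper does three things.

1. It discards the bytes older than $W$. Let $L_k$ be the length that remains.
2. It computes $y_k=L_k+z_k$, where $z_k$ is the noise draw.
3. It emits a buffer of size $y_k^+$, made of $\min\{L_k,y_k^+\}$ queued bytes and padding.

Unless stated otherwise, the queue is FIFO. This is the natural reading of a buffering queue for a byte stream, although [9] does not name the order. Primes denote the same quantities for a second stream $S'$.

### 3.1 The Sensitivity Bound

**Step 1: Neighbors.**

**Definition 1.** *Streams $S,S'$ are neighbors if $\sum_{i=k-w+1}^{k}|a_i-a'_i|\le\Delta_W$ for every $k$.*

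Sabzi et al. impose this condition on windows at every real offset, so their neighbors are also ours. By the triangle inequality, neighbors satisfy

$$\big|a(j,k]-a'(j,k]\big|\le\Delta_W\qquad\text{for }k-w\le j<k.\tag{1}$$

**Step 2: Sensitivity.** As in Lemma 1 of [9], we compare runs that receive the same noise draws. The sensitivity $\Delta_T$ is the supremum of $|L_k-L'_k|$ over all times $k$, all neighbors, and all common noise sequences.

**Proposition 1 (the main theorem of [9]).** $\Delta_T\le\Delta_W$.

*Proof.* Query $k-1$ leaves $\min\{L_{k-1},z_{k-1}^-\}$ bytes in the queue, and then $a_k$ bytes join them. The queue holds the most recent bytes of the stream, so expiry truncates it to at most $a(k-w,k]$ bytes. Hence

$$L_k=\min\big\{\,a(k-w,k],\ \ a_k+z_{k-1}^-,\ \ a_k+L_{k-1}\,\big\}.\tag{2}$$

Substitute (2) into its own last term $w-1$ times. Apart from the terms displayed below, this produces only terms equal to $a(k-w,k]$ plus a nonnegative quantity, which cannot lower the minimum. Therefore

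$$L_k=\min\Big(\big\{a(k-w,k]\big\}\cup\big\{a(j,k]+z_j^-\ :\ k-w<j<k\big\}\Big).\tag{3}$$

By (1), replacing $S$ with $S'$ moves each term of (3) by at most $\Delta_W$. It therefore moves their minimum by at most $\Delta_W$. ∎

**Scope.** The proof holds for every stream length, traffic rate and noise sequence. The constant is optimal, since $L_1=a_1$.

Assumption 1 of [9] says that each byte is transmitted within time $W$, and the system enforces it by expiry. One may instead read it as the hypothesis that no byte ever needs to expire. Then $L_k=a_k+\min\{L_{k-1},z_{k-1}^-\}\le a(k-w,k]$, so (2) and our proof hold for every service order. Both readings are thus covered.

When bytes do expire, the order matters. Take $w=2$, $\Delta_W=1$, all $z_k=-1$, $a=(1,1,1,1)$ and $a'=(0,1,1,0)$. A LIFO queue gives $L=(1,2,1,2)$ and $L'=(0,1,2,0)$, a final gap of $2\Delta_W$.

**Step 3: Noise.** From now on, the $z_k$ are independent $\mathcal N(0,\sigma^2)$ variables. We allow any $\sigma>0$, which includes the calibration in [9].

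### 3.2 Privacy Analysis

Proposition 2 of [9] claims for $(y_1,\dots,y_N)$ the guarantee obtained by Rényi composition of $N$ Gaussian queries of sensitivity $\Delta_W$. In particular, this gives $(\varepsilon_N(\Delta_W,\delta),\delta)$-DP.

The sensitivity bound does not imply this claim. It compares runs with the same past *noise*, while composition compares runs with the same past *outputs*. The two differ because outputs feed back into the queue.

**Guarantees for streams.** A LIFO queue has the bound that composition needs, again by unrolling. Define

$$M_k=\max_{k-w\le j<k}\Big(a(j,k]-\sum_{j<i<k}y_i^+\Big).\tag{4}$$

**Proposition 2.** *With a LIFO queue, $(y_1,\dots,y_N)$ satisfies the Rényi bounds of Lemma 1 with $B=\Delta_W$, and hence is $(\varepsilon_N(\Delta_W,\delta),\delta)$-DP. The same holds for any service order if the measurement is changed to $y_k=M_k+z_k$.*

*Proof.* Fix $k$, and call a byte recent if it arrives in one of the intervals $k-w+1,\dots,k$. Let $x_i$ count the recent bytes present at query $i$, so that $x_{k-w}=0$ and $x_k=L_k$. No recent byte expires by query $k$, and LIFO serves recent bytes before all older ones. Thus

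$$x_i=\max\{a_i,\ a_i+x_{i-1}-y_{i-1}^+\}\qquad\text{for }k-w<i\le k,$$

which unrolls to $L_k=M_k$. In both mechanisms, therefore, the conditional mean of $y_k$ is $M_k$. For fixed $y_{<k}$, passing to a neighbor moves each term of (4) by at most $\Delta_W$, by (1). Lemma 1 applies. ∎

The modified measurement needs only the last $w$ arrival counts and the last $w-1$ buffer sizes. Bytes can still be delivered in FIFO order.

**The unmodified FIFO queue.** Here the claimed guarantee is false.

**Proposition 3.** *Let $w\ge2$, $d=\Delta_W/w$ and $p=\Pr[|z_1|\le d/4]$. If the first $N$ buffer sizes of the FIFO shaper are $(\varepsilon,\delta)$-DP with $0<\delta\le p^N/2$, then*

$$\varepsilon\ \ge\ \frac{N^3d^2}{24\sigma^2}-\ln\frac1\delta.$$

The idea is that if two constant-rate streams produce the same outputs, the faster one builds a growing backlog. Expiry caps that backlog at the volume of a window, which can far exceed $\Delta_W$. We give the full proof in §A.

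At $\delta=p^N/2$, the claimed $\varepsilon$ is $O(N)$ while the lower bound is of order $N^3$. So the claim fails for every $\sigma$ once $N$ is large.

It can also fail at $\delta=10^{-6}$. Take $w=5$, $\Delta_W=2.5$ MB and $N=300$, as in the video experiments of [9], and let $\sigma=0.05$ MB. Then $p^N>0.02$. The claimed $\varepsilon$ is below $3.8\times10^5$, but any valid $\varepsilon$ exceeds $10^8$.

A weaker guarantee survives, because large noise empties the queue often. Let $\Phi$ be the standard normal distribution function.

**Proposition 4.** *For every integer $m\ge1$, the output $(y_1,\dots,y_N)$ of the unmodified FIFO shaper is*

$$\Big(\varepsilon_N(m\Delta_W,\delta),\ \ \delta+N\,\Phi(m\Delta_W/\sigma)^{mw}\Big)\text{-DP}.$$

We prove this in §B. For example, let $w=100$, as in one web configuration of [9], and $\sigma\ge2\Delta_W$. Then $m=1$ gives $\varepsilon_N(\Delta_W,\delta)$ and adds less than $10^{-16}N$ to $\delta$.

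**Guarantees for packets.** Post-processing preserves DP, which gives the following.

**Corollary 1.** *If packet sizes and times depend on the stream only through $(y_1,\dots,y_N)$, they inherit the guarantees of Propositions 2 and 4.*

**Limitations.** Proposition 3 uses high-rate streams together with small noise or very small $\delta$. It refutes the general statement, but it does not decide whether the particular high-noise values of $\varepsilon$ reported in [9] are valid. We have not measured the performance cost of the modified measurement.

## 4 Related Work

**Private traffic shaping.** The mechanism, the neighboring relation and the statement of Proposition 1 are due to Sabzi et al. [9]. Sabzi's thesis [8] also presents the system; our comparison is with the proof in [9]. Xiong, Sarwate and Mandayam [10] study a DP shaper with a FIFO queue. Their mechanism is memoryless, so the queue affects delay but does not feed back into the outputs.

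**Explicit formulas for queues.** Unrolling a queue recursion into a minimum or maximum is classical. The recursion behind (4) is Lindley's [6]. Network calculus develops such formulas systematically, including for systems with losses [5]. Explicit formulas are also a standard route to Lipschitz bounds for reflection maps [4]. Our contribution is to observe that NetShaper's noisy service and expiry are both truncations, so that this method gives a formula confined to one window.

**Privacy accounting.** Lemma 1 is Gaussian composition as analyzed by Bun and Steinke [3] and Mironov [7]. The last step of §B is the familiar identical-until-bad argument [1]. For post-processing and other basic facts about DP, see [2].

## 5 Conclusion

NetShaper's queue length is a minimum of sums over the last window, and its sensitivity bound follows at once. That formula holds the noise fixed. Composition requires holding the outputs fixed, and measuring the maximum (4) meets this requirement with no additional noise.

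## A Proof of the FIFO Lower Bound

Written in terms of the outputs, the FIFO recursion (2) is

$$L_k=\min\big\{a(k-w,k],\ \ a_k+(L_{k-1}-y_{k-1}^+)^+\big\}.\tag{5}$$

*Proof of Proposition 3.* Put $c=Nd$. At each of the times $0,T,\dots,(N-1)T$, let $S$ enqueue $c$ bytes and $S'$ enqueue $c+d$ bytes. Any window $[t,t+W)$ contains at most $w$ of these times. The streams are therefore neighbors, also under the stricter definition of [9]. Consider the event

$$E=\{y_k^+\le c+d/2\ \text{ for all }1\le k\le N\}.$$

Under $S$, equation (2) gives $y_k\le c+z_{k-1}^-+z_k$. So $E$ occurs whenever all $|z_k|\le d/4$, and $P(E)\ge p^N\ge2\delta$.

Under $S'$, we claim that $E$ forces $L'_k\ge c+(k+1)d/2$ for $1\le k\le N$. This holds for $L'_1=c+d$. For $2\le k\le N$, the first term of (5) is at least $2(c+d)\ge c+(k+1)d/2$, since $w\ge2$. By induction, the second term is at least

$$(c+d)+(c+kd/2)-(c+d/2)=c+(k+1)d/2.$$

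This proves the claim. Hence $E$ forces $z_k=y_k-L'_k\le-kd/2$ for every $k$. Independence and the Gaussian tail bound give

$$P'(E)\le\prod_{k=1}^N e^{-k^2d^2/(8\sigma^2)}\le e^{-N^3d^2/(24\sigma^2)}.$$

DP requires $2\delta\le P(E)\le e^\varepsilon P'(E)+\delta$, and the stated bound follows. ∎

## B Proof of the FIFO Guarantee

*Proof of Proposition 4.* Fix neighbors with output laws $P,P'$, and put $B=m\Delta_W$ and $n=mw$. Using (5), regard both $L_k$ and $L'_k$ as functions of one output history $y_{<k}$. They are the conditional means of $y_k$ under $P$ and $P'$. Call $j\ge0$ a *reset* if $y_j\ge\max\{L_j,L'_j\}$. In particular, $0$ is a reset.

A reset $j$ empties both queues. From then on, (5) holds with all arrivals up to interval $j$ replaced by zero. Minimum and positive part are 1-Lipschitz in the maximum norm, so induction on $k$ gives

$$|L_k-L'_k|\le\sum_{j<i\le k}|a_i-a'_i|\le B\qquad\text{for }j<k\le j+n.\tag{6}$$

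The last inequality holds because $m$ windows cover the sum.

Let $G$ be the set of output sequences with $|L_k-L'_k|\le B$ for all $k\le N$. By (6), outside $G$ some reset $j<N$ is followed by $n$ consecutive non-resets. Also by (6), each of the $n$ queries after a reset is itself a reset whenever $y_k-L_k\ge B$. Under $P$, this has conditional probability $1-\Phi(B/\sigma)$ given any past. A union bound over $j$ gives

$$P(G^c)\le\eta:=N\,\Phi(B/\sigma)^n.$$

Let $P''$ be the law whose $k$th conditional distribution is Gaussian with variance $\sigma^2$ and mean $L'_k$ clipped to $[L_k-B,L_k+B]$. Lemma 1 applies to $P$ and $P''$, and the densities of $P''$ and $P'$ agree on $G$. For every event $E$, with $\varepsilon=\varepsilon_N(B,\delta)$,

$$P(E)\le P(E\cap G)+\eta\le e^{\varepsilon}P''(E\cap G)+\delta+\eta\le e^{\varepsilon}P'(E)+\delta+\eta.\qquad∎$$
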